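# A Stein Effect in Group Sequential Comparisons of Survival Probabilities

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Logan and Martens showed that covariate-adjusted survival differences under a treatment-stratified Cox model have the canonical joint distribution across interim analyses. Boundaries optimized for Brownian motion can therefore be applied to them. We determine when the resulting one-sided test, with efficacy and futility stopping, can be improved by any test that uses the same analysis times. Tests are compared asymptotically, under local departures from equal hazards, by type I error and by power and expected duration at the design effect size. The answer depends only on the accrual curve and the time points of the trial. Under uniform accrual and increasing information, the optimized test is admissible with at most three analyses and inadmissible with four or more. In the latter case, a James–Stein correction of the boundaries improves all three criteria for every shape of the local treatment effect. We also find the sharp constant for the saving in duration as the nuisance component of that effect grows. Under the same accrual, the usual efficacy-only tests are inadmissible with five or more analyses.

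## 1 Introduction

Group sequential (**GS**) trials are usually planned in two steps. One first checks that the test statistics have the canonical joint distribution, as efficient statistics do (Jennison and Turnbull, 1997; Scharfstein et al., 1997). One then chooses boundaries as though a Brownian motion were being observed. Boundaries that minimize expected duration or sample size at given error rates can be found by dynamic programming (Eales and Jennison, 1992; Barber and Jennison, 2002) or integer programming (Ham et al., 2026). Hampson and Jennison (2013) developed optimal designs for delayed responses.

When hazards may be nonproportional, the difference in survival probabilities (**SPs**) at a fixed time is an attractive measure of treatment effect. Zhang, Logan and Martens (2024) completed the first step for the covariate-adjusted SPs of Zhang et al. (2007). Their null hypothesis concerns a single time point, so the rest of the difference between the survival curves is a nuisance parameter. Under staggered entry, the least favorable shape of this difference changes from one analysis to the next.

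Existing results do not show whether the reduction to one Brownian motion loses anything in this setting. Tsiatis and Davidian (2025) found that optimal linear recombination of efficient sequential statistics returns the same statistics. Adusumilli (2023) obtained optimal tests of a scalar effect for a given stopping rule that depends only on the efficient score. Neither result covers stopping rules that depend nonlinearly on nuisance estimates.

This paper compares the canonical tests with all GS tests on the same schedule. We identify an integer $q$, computed from the accrual curve, such that an optimized one-sided design is asymptotically admissible exactly when $q\le2$. Uniform accrual with $K$ analyses gives $q=K-1$. For $q\ge3$ we construct a better test from the adjusted SPs at $q$ earlier times. It saves an expected duration asymptotic to $(q-2)^2/(2\|\eta\|^2)$, where $\|\eta\|$ is an explicit norm of the nuisance parameter, and we prove that this constant cannot be increased.

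The tools come from decision theory. The correction has the form used by James and Stein (1961), and the lower bound uses the method of Blyth (1951) and the link between admissibility and Dirichlet integrals (Brown, 1971). The closest precedents we know are an inadmissible best invariant test in three dimensions (Portnoy and Stein, 1971) and inadmissibility caused by a nuisance location parameter in estimation (Berger, 1976). Here the limit model is normal and the target is scalar, and the extra dimensions are supplied by the interim analyses.

Section 2 states the results, Section 3 applies them to specific schedules, and Section 4 discusses their scope. Proofs are in the Supplementary Materials.

## 2 Methods

### 2.1 Survival Data Notation

Arm $i=0,1$ has $n_i$ independent subjects, and $n=n_0+n_1$. A subject has entry time $E$, event time $T$, censoring time $C$ and covariates $Z$. At calendar time $u$, follow-up is censored at $\min\{C,(u-E)^+\}$. The SPs are compared at time $t_0>0$, and analyses occur at calendar times $u_1<\dots<u_K$, with $u_1>t_0$ and $K\ge2$. We assume throughout:

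1. $(E,C,Z)$ has the same law for all subjects, $Z$ is bounded, and $n_i/n\to\rho_i\in(0,1)$.
2. $E$ has distribution function $G$ and is independent of $(T,C,Z)$. Given $Z$, $T$ and $C$ are independent.
3. The hazard in arm $i$ is $\lambda_{0i}(t)e^{\beta^TZ}$, with $\lambda_{0i}$ positive and continuous on $[0,u_K]$.
4. $G(u_1-t_0)>0$, $P(C\ge t_0)>0$, and the limiting partial information for $\beta$ at $u_1$ is nonsingular.
5. For $k<K$, $G(u_k-t)<G(u_{k+1}-t)$ on a subset of $[0,t_0]$ of positive measure.

Assumption 5 says that each analysis adds information. Define the **accrual dimension**
$$q=\dim\operatorname{span}\{1/G(u_k-\cdot):k=1,\dots,K\}-1, \tag{1}$$
where the span is taken in $L^2[0,t_0]$.

### 2.2 Covariate-adjusted Survival Probabilities under Local Alternatives

Fix a *reference law*, meaning one with $\lambda_{00}=\lambda_{01}$ on $[0,t_0]$. Write $\Lambda$ for the common cumulative baseline hazard there. For bounded measurable functions $h_0,h_1$ and a vector $h_\beta$, put $h=(h_0,h_1,h_\beta)$. Under $P_{n,h}$, the hazard in arm $i$ is multiplied by $\exp[\{h_i(t)+h_\beta^TZ\}/\sqrt n]$. This includes proportional, delayed and crossing effects.

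For $t\le t_0$, define under the reference law
$$b(t)=E\big[e^{\beta^TZ}\exp\{-e^{\beta^TZ}\Lambda(t)\}\big],\qquad s_k(t)=G(u_k-t)\,E\big[1\{T\wedge C\ge t\}e^{\beta^TZ}\big],$$
$$\gamma_k(t)=\int_0^t\frac{d\Lambda}{s_k},\qquad I_k=\frac{\rho_0\rho_1}{b(t_0)^2\gamma_k(t_0)},\qquad g_k(t)=\frac{b(t)\gamma_k(t)}{b(t_0)\gamma_k(t_0)}.$$
Then $I_1<\dots<I_K$. Under $P_{n,h}$, the marginal survival curves satisfy
$$\sqrt n\{S_1(t)-S_0(t)\}\to\mu_h(t)=b(t)\int_0^t(h_0-h_1)\,d\Lambda .$$
The treatment effect is $\theta(h)=\mu_h(t_0)$. The function $g_k$ is the least favorable shape of $\mu_h$ at analysis $k$.

The adjusted SP $\hat S_i(u_k,t)$ averages $\exp\{-e^{\hat\beta^TZ}\hat\Lambda_{0i}(t)\}$ over the subjects of both arms, using the partial likelihood and Breslow estimators at time $u_k$. The average may be restricted to enrolled subjects. Put
$$\Delta_{nk}(t)=\sqrt n\{\hat S_1(u_k,t)-\hat S_0(u_k,t)\},\qquad U_{nk}=I_k\Delta_{nk}(t_0).$$
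Thus $U_{nk}$ is the statistic of Zhang et al. (2024) on the score scale.

The functions $g_k$ span a space of dimension $q+1$. We can therefore choose times $t_1,\dots,t_q\in(0,t_0)$ such that the matrix $\{g_k(t_l)\}_{1\le k\le K,\,0\le l\le q}$ has rank $q+1$. Call such times *separating landmarks*, and define
$$\mathbf g_k=\big(g_k(t_l)\big)_{l\ge1},\quad W_{nk}=\big(\Delta_{nk}(t_l)\big)_{l\ge1}-\mathbf g_k\Delta_{nk}(t_0),\quad \eta(h)=\big(\mu_h(t_l)\big)_{l\ge1}-\theta(h)\mathbf g_K .$$

**Lemma 1.** *For any finite set of landmarks, $(U_{nk},W_{nk})_{k\le K}$ converges under $P_{n,h}$ to a normal vector whose covariance does not depend on $h$ and which satisfies*
$$\begin{aligned}EU_k&=\theta I_k,& \operatorname{Cov}(U_k,U_l)&=I_{k\wedge l},\\ EW_k&=\eta+\theta(\mathbf g_K-\mathbf g_k),& \operatorname{Cov}(W_k,U_l)&=\mathbf g_{k\vee l}-\mathbf g_k.\end{aligned}\tag{2}$$

So $W_k$ is independent of the current and past test statistics, but correlated with future ones.

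### 2.3 Admissibility of the Group Sequential Test

A *test* is a sequence of stopping stages $\tau_n\in\{1,\dots,K\}$ and decisions $D_n\in\{0,1\}$, where 1 means rejection. It may be randomized and may use all data available at each analysis. Fix a design effect $\delta>0$. The three losses, and the effects at which they are evaluated, are
$$L_0=D,\quad L_1=1-D,\quad L_2=u_\tau;\qquad \theta_0=0,\quad\theta_1=\theta_2=\delta .$$
For $h$ with $\theta(h)=\theta_j$, let $R_j(h)=\limsup_nE_{n,h}L_j$. These are the type I error, the type II error and the expected duration.

A *design* $c$ consists of finite boundaries $c_k^-<c_k^+$ for $k<K$ and a final boundary $c_K$. At analysis $k<K$ it accepts if $U_{nk}\le c_k^-$, rejects if $U_{nk}>c_k^+$, and otherwise continues. At analysis $K$ it rejects if $U_{nK}>c_K$. By Lemma 1, its risks are constants $r_j=r_j(c)$.

A design is *optimal* if no design has all three risks strictly smaller. This includes any design that minimizes $r_2$ subject to bounds on $r_0$ and $r_1$. Optimal designs exist for every schedule (Section 5.3).

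A test is *at least as good* as $c$ if $R_j(h)\le r_j$ for every $j$ and every $h$ with $\theta(h)=\theta_j$. It is *strictly better* if all these inequalities are strict. The design is *admissible* if every test that is at least as good has equality throughout.

**Theorem 1.** *A design is admissible if and only if it is optimal and $q\le2$. More precisely:*

*(a) If $c$ is optimal and $q\le2$, any test at least as good as $c$ has the same stopping stage and decision as $c$, with probability tending to one under every $P_{n,h}$.*

*(b) If $q\ge3$, then for every design there is a strictly better test.*

### 2.4 The Size of the Improvement

Let $c$ be optimal. Index its $2K-1$ boundaries by $m$, and let $k(m)$ be the analysis at which $c_m$ is used. Put $A_{jm}=\partial r_j/\partial c_m$. We show below that there is a unique $\nu=(\nu_0,\nu_1,1)^T$ with $\nu^TA=0$, that its entries are positive, and that
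$$\omega_m=\sum_j\nu_j\theta_jA_{jm}>0 .\tag{3}$$
Regress each coordinate of $\mathbf g_{k(m)}$ on the variables $A_{jm}/\omega_m$ by least squares over $m$, with weights $\omega_m$. Let $e_m\in\mathbb R^q$ be the residuals, and set
$$\Xi=\sum_m\omega_me_me_m^T,\qquad\|\eta\|^2=\eta^T\Xi^{-1}\eta .\tag{4}$$
We also show that $\Xi$ is positive definite.

The improved test replaces $c_m$ by $c_m+f_m(W_{n,k(m)})$, where
$$f_m(w)=\frac{(q-2)\,e_m^T\Xi^{-1}w}{\kappa^2+\|w\|^2}+f^1_m(w).\tag{5}$$
Here $\kappa$ is a large constant. The smaller term $f^1$, given in Section 5.4, divides the gain among the three criteria.

**Theorem 2.** *Let $c$ be optimal and $q\ge3$.*

*(a) For all large $\kappa$, test (5) is strictly better than $c$, and its limiting rejection probability is below $r_0$ whenever $\theta(h)\le0$. Among $h$ with $\theta(h)=\delta$,*
$$\|\eta(h)\|^2\{r_2-R_2(h)\}\to\frac{(q-2)^2}{2}\qquad\text{as }\|\eta(h)\|\to\infty .$$

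*(b) Every test with $R_0\le r_0$ and $R_1\le r_1$ throughout satisfies*
$$\liminf_{\theta(h)=\delta,\ \|\eta(h)\|\to\infty}\|\eta(h)\|^2\{r_2-R_2(h)\}\le\frac{(q-2)^2}{2}.$$

One more dimension covers other common formulations, including the efficacy-only tests of Zhang et al. (2024).

**Theorem 3.** *Let $q\ge4$. In each of the following settings, every design with finite boundaries admits a test that is strictly better on all the listed criteria.*

*(a) The designs and criteria of Section 2.3, with expected duration at $\theta=0$ as a fourth criterion.*

*(b) One-sided designs without futility boundaries, with the criteria of Section 2.3.*

*(c) Two-sided designs that reject as soon as $|U_{nk}|>c_k$, where $c_k>0$, and otherwise accept at analysis $K$. The criteria are the type I error, and the acceptance probability and expected duration at each of $\theta=\delta$ and $\theta=-\delta$.*

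The constants in (5) depend on the reference law, as does the optimal design itself. They can be estimated.

**Proposition 1.** *Suppose that $G$ is known and $q\ge3$. Fix $\delta$, the landmarks and the error rates $(r_0,r_1)$. There is a single test that satisfies Theorem 2(a) at every reference law for which the landmarks are separating and an optimal design with these error rates exists. Under any fixed law whose baseline hazards differ on $[0,t_0]$, it agrees with a prescribed test, such as that of Zhang et al. (2024), with probability tending to one.*

## 3 Examples

**Uniform accrual.** Let enrollment be uniform on $[0,a]$. Assumption 5 means that $u_{K-1}<a+t_0$. Just to the left of $t_0$, the functions in (1) equal $a/(u_k-t)$, except that the last equals 1 if $u_K\ge a+t_0$. These functions are linearly independent, so $q=K-1$. An optimal design is therefore admissible exactly when $K\le3$, and Theorem 3 applies when $K\ge5$.

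**The BMT CTN 1101 schedule.** The transplant trial re-analyzed by Zhang et al. (2024) had $t_0=2$ years, six years of enrollment, and annual analyses from year 3 to year 8. If enrollment is modeled as uniform, then $q=5$. By Theorem 3, efficacy-only error spending tests on this schedule, one-sided or symmetric two-sided, are asymptotically inadmissible. For an optimal design with futility stopping, the sharp constant in Theorem 2 is $9/2$.

**Logistic accrual.** Suppose that $G(x)$ is proportional to $1/(1+a_1e^{-a_2x})$ on $[u_1-t_0,u_K]$, with $a_1,a_2>0$. The functions in (1) then span the same space as $1$ and $e^{a_2t}$, so $q=1$. Optimal designs are admissible for any number of analyses.

## 4 Discussion

Efficient statistics combined with optimal Brownian boundaries need not give an admissible trial. An alternative is hardest to distinguish from different null hypotheses at different analyses. Test (5) uses the earlier part of the survival curves to move type I error among the analyses accordingly. This can be done with a gain everywhere once those null hypotheses span three dimensions.

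The results describe limits of improvement and are not a recommendation to change practice. We have not computed $\kappa$ or run simulations. The functions $g_k$ are often nearly collinear, so we expect the gains to be small in ordinary trials.

The comparisons of power and duration concern the specified effect sizes. The improved test controls the overall type I error but does not follow a prescribed spending function. For the settings of Theorem 3, we have not settled the case $q=3$.

# Supplementary Materials

## 5 Proofs

From here on, $C$ denotes a positive constant that may change between occurrences.

### 5.1 The limit experiment

**Proof of Lemma 1.** Let $Y_{ij}(u_k,t)$ and $M_{ij}(u_k,t)$ be the at-risk process and the counting process martingale of subject $j$ in arm $i$ under the reference law. Define
$$\xi_{nk}(h)=n^{-1/2}\sum_{i,j}\int\{h_i(t)+h_\beta^TZ_{ij}\}\,M_{ij}(u_k,dt),$$
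$$\langle h,h'\rangle_k=\sum_i\rho_iE\int(h_i+h_\beta^TZ_{i1})(h'_i+h_\beta'^TZ_{i1})\,Y_{i1}(u_k,\cdot)\,e^{\beta^TZ_{i1}}\,d\Lambda_{0i}.$$
The observation windows are nested. Hence the $\xi_{nk}$ converge jointly to centered normal variables $\xi_k$ with $\operatorname{Cov}\{\xi_k(h),\xi_l(h')\}=\langle h,h'\rangle_{k\wedge l}$. Taylor expansion of the censored data likelihood shows that the log likelihood ratio of $P_{n,h}$ to $P_{n,0}$ at analysis $k$ is
$$\xi_{nk}(h)-\tfrac12\langle h,h\rangle_k+o_P(1).\tag{6}$$

For $t\le t_0$, the standard expansion of the Breslow estimator (Andersen and Gill, 1982) is
$$\sqrt n\{\hat\Lambda_{0i}(t)-\Lambda(t)\}=\frac{\sqrt n}{n_i}\sum_j\int_0^t\frac{M_{ij}(u_k,dx)}{s_k(x)}-B(t)^T\sqrt n(\hat\beta-\beta)+o_P(1),$$
with $\sqrt n(\hat\beta-\beta)=O_P(1)$. Here $B(t)$ integrates the risk-weighted covariate mean against $\Lambda$. It is the same in both arms, so this term cancels in the difference. The mean value theorem gives $\Delta_{nk}(t)=\xi_{nk}(\chi_{kt})+o_P(1)$, where
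$$\chi_{kt}=\Big(\frac{b(t)1_{[0,t]}}{\rho_0s_k},\ -\frac{b(t)1_{[0,t]}}{\rho_1s_k},\ 0\Big),\qquad\langle\chi_{kt},h\rangle_k=\mu_h(t).$$
Put $\phi_k=I_k\chi_{kt_0}$. Then
$$U_{nk}=\xi_{nk}(\phi_k)+o_P(1),\qquad\langle\phi_k,h\rangle_k=I_k\theta(h),\qquad\mu_{\phi_k}=g_k .\tag{7}$$
The limiting covariance of $\Delta_{nk}(t)$ and $U_{nl}$ is $\langle\chi_{kt},\phi_l\rangle_{k\wedge l}$. It equals $g_l(t)$ for $l\ge k$, and $I_lg_k(t)/I_k$ for $l\le k$. This gives the covariances in (2). Le Cam's third lemma gives the means. ∎

Let $\mathcal V=\operatorname{span}(\phi_1,\dots,\phi_K)$, which has dimension $q+1$. With separating landmarks, $(\theta,\eta)$ are linear coordinates on $\mathcal V$. The next lemma is an asymptotic representation of a standard kind (compare Adusumilli, 2023).

**Lemma 2.** *For any test, every subsequence has a further subsequence along which the expected losses at all $h\in\mathcal V$ converge to those of a rule $(\tau,D)$ in an experiment $\{P_{\theta,\eta}\}$. The rule is adapted to a filtration $(\mathcal G_k)$, and there are $\mathcal G_k$-measurable variables $(U_k,W_k)$ such that:*

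- *they are jointly normal and satisfy (2), their covariance is free of $(\theta,\eta)$, and each $W_k$ is nonsingular;*
- *likelihood ratios on $\mathcal G_k$ are functions of $(U_k,W_k)$;*
- *given $(U_k,W_k)$, the later $U_l$ are independent of $\mathcal G_k$.*

*Under $P_{n,0}$, $(\tau_n,D_n,U_{n1},\dots,U_{nK})$ converges in law to $(\tau,D,U_1,\dots,U_K)$.*

**Proof.** Restrict each $\xi_{nk}$ to $\mathcal V$. Choose a subsequence along which $(\tau_n,D_n,\xi_{n1},\dots,\xi_{nK})$ converges in law under $P_{n,0}$. Let $\mathcal G_k$ be generated by $\xi_1,\dots,\xi_k$ and the events $\{\tau=l,D=d\}$ for $l\le k$.

For each $h$, the likelihood ratios in (6) form a martingale in $k$. They are uniformly integrable because their limits have mean one. Hence $\exp\{\xi_k(h)-\langle h,h\rangle_k/2\}$ is a $\mathcal G_k$-martingale for every $h\in\mathcal V$. The conditional Laplace transform of $\xi_{k+1}-\xi_k$ is thus nonrandom, so this increment is independent of $\mathcal G_k$.

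Define $P_{\theta,\eta}$ by using the terminal value of the martingale as a density. The increments remain independent of the past. The expected losses converge by uniform integrability.

Put $U_k=\xi_k(\phi_k)$ and $\mathcal V_0=\{v\in\mathcal V:\theta(v)=0\}$. Define $\hat v_k\in\mathcal V_0$ by $\langle\hat v_k,v\rangle_k=\xi_k(v)$ for all $v\in\mathcal V_0$, and put $W_k=\eta(\hat v_k)$. Then $(U_k,W_k)$ is an invertible linear function of $\xi_k$. By (7), the $\langle\cdot,\cdot\rangle_k$-projection of $h$ on $\mathcal V_0$ is $h-\theta(h)\phi_k$. Therefore $E\hat v_k=h-\theta\phi_k$ and $\operatorname{Cov}(\hat v_k,U_l)=\phi_{k\vee l}-\phi_k$, which gives (2). ∎

### 5.2 Derivatives of the risks

This subsection applies to any normal vector satisfying (2), both in the setting of Section 2.3 and in those of Theorem 3. We write $\partial_m=\partial/\partial c_m$.

For an action $\mathsf a$ (accept, reject or continue), let $L_j^{k,\mathsf a}$ be the loss from taking $\mathsf a$ at analysis $k$ and following the design afterwards. For a boundary $m$ with $k=k(m)$, let $d_{jm}$ be this loss for the action just below $c_m$, minus that for the action just above it.

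Let $p_{k,\theta}$ be the subdensity of $U_k$ on the event that the design reaches analysis $k$. It depends only on earlier boundaries, and $p_{k,\theta}(u)=p_{k,0}(u)e^{\theta u-\theta^2I_k/2}>0$. We have
$$A_{jm}=p_{k,\theta_j}(c_m)\,E_{\theta_j}(d_{jm}\mid U_k=c_m),\tag{8}$$
and we define
$$M_{jm}=p_{k,\theta_j}(c_m)\,E_{\theta_j}\{(W_k-\eta)d_{jm}\mid U_k=c_m\}.$$
Given $U_k$, the vector $W_k-\eta$ has mean $\theta_j(\mathbf g_K-\mathbf g_k)$, and covariance $\mathbf g_l-\mathbf g_k$ with $U_l$ for $l>k$. Raising the mean of $U_l$ alone is equivalent to lowering the boundaries at analysis $l$. Gaussian integration by parts therefore gives
$$M_{jm}=\theta_j(\mathbf g_K-\mathbf g_k)A_{jm}-\sum_{m':k(m')>k}(\mathbf g_{k(m')}-\mathbf g_k)\,\partial_m\partial_{m'}r_j .\tag{9}$$

**Lemma 3.** *If $\nu^TA=0$ and $\omega_m=\sum_j\nu_j\theta_jA_{jm}$, then*
$$\sum_j\nu_j\nabla^2r_j=\operatorname{diag}(\omega_m),\qquad\sum_j\nu_jM_{jm}=\omega_m(\mathbf g_K-\mathbf g_{k(m)}).$$

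**Proof.** By (8), $\partial_m\sum_j\nu_jr_j=p_{k,0}(c_m)\Psi_m$, where
$$\Psi_m=\sum_j\nu_je^{\theta_jc_m-\theta_j^2I_k/2}E_{\theta_j}(d_{jm}\mid U_k=c_m).$$
This vanishes at $c$ and involves no other boundary at or before analysis $k$. By symmetry of second derivatives, the Hessian is diagonal.

Now translate $c_m$ and all later boundaries together. The conditional expectations in $\Psi_m$ do not change, so the diagonal entry is $\omega_m$. The second identity follows from (9). ∎

By Gordan's theorem, either $Ax<0$ in every coordinate for some $x$, or $\nu^TA=0$ for some nonzero $\nu\ge0$. In the first case, a small shift of the boundaries along $x$ gives a strictly better test. In the second case we call the design *stationary*. Optimal designs are stationary.

For a stationary design, consider two spaces of vectors indexed by $m$. Let $\mathcal R$ be spanned by the vectors $A_j/\omega=(A_{jm}/\omega_m)_m$. Let $\mathcal S$ be spanned by the vectors $(g_{k(m)}(t))_m$ for $0<t\le t_0$. Both contain the constants, and $\dim\mathcal S=q+1$. The residuals of $\mathcal S$ after weighted regression on $\mathcal R$ form a space of dimension
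$$p=q+1-\dim(\mathcal S\cap\mathcal R).$$

**Lemma 4.** *For a stationary design, $\nu$ spans the left null space of $A$, the weights on the error probabilities are positive, and all $\omega_m>0$. Moreover, $p=q$ in the setting of Section 2.3, and $p\ge q-1$ in each setting of Theorem 3.*

**Proof.** *The null space.* Suppose that a left null vector gives weight zero to the type I error. The equations at analysis $K$ do not involve durations, so they force zero weights on the type II errors. The equations at analysis $K-1$ then force zero weights on the durations. Whenever two weights occur in one of these steps, there are two boundaries, and the system is nonsingular because $\det(e^{\theta_jc_m})\ne0$ for distinct effects and distinct boundaries.

Thus the null space has dimension one and $\nu_0>0$. In the two-sided setting, uniqueness makes $\nu$ symmetric under $\theta\mapsto-\theta$. In every setting, the equation at the final analysis now shows that the type II error weight $\nu_1$ is positive.

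*Positivity.* In the one-sided settings, (8) gives $A_{0m}<0<A_{1m}$. Derivatives of durations are positive at interim upper boundaries, negative at lower boundaries, and zero at $c_K$. With three criteria, $\omega_m=-\delta\nu_0A_{0m}>0$. With the fourth criterion $r_3$,
$$\omega_m=\delta(\nu_1A_{1m}+\nu_2A_{2m})=-\delta(\nu_0A_{0m}+\nu_3A_{3m}).$$
The first expression is positive at upper and final boundaries, and the second is positive at lower boundaries.

In the two-sided setting, $\omega_m$ has the same value at $c_k$ and $-c_k$, namely
$$2\delta\,p_{k,0}(c_k)\sum_{l=k}^K\alpha_le^{-\delta^2I_l/2}\,E_0\big[\sinh(\delta U_l)\,1\{|U_{l'}|\le c_{l'},\ k<l'\le l\}\ \big|\ U_k=c_k\big].$$
Here $\alpha_l=\nu_2(u_{l+1}-u_l)\ge0$ for $l<K$, and $\alpha_K=\nu_1>0$. Take an odd function that is positive on $(0,\infty)$, truncate it to a symmetric interval, and convolve it with a centered normal density. The result is again odd and positive on $(0,\infty)$. Iterating shows that each expectation is positive.

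*Dimensions.* Vectors in $\mathcal S$ take equal values at the two boundaries of an analysis.

- In Section 2.3, $\dim\mathcal R=2$. The vector $A_2/\omega$ has opposite signs at $c_1^-$ and $c_1^+$, so it lies outside $\mathcal S$. Hence $\dim(\mathcal S\cap\mathcal R)=1$.
- In Theorem 3(a), $\dim\mathcal R=3$, and the same vector lies outside $\mathcal S$.
- In Theorem 3(b), $\dim\mathcal R=2$.
- In Theorem 3(c), $\dim\mathcal R=4$. The vectors for the type I error and for the sum of the two durations take opposite values at $c_k$ and $-c_k$. They are linearly independent, since both are nonzero and only the second vanishes at analysis $K$. Their span meets $\mathcal S$ only in zero.

In the last three cases, $\dim(\mathcal S\cap\mathcal R)\le2$. ∎

In the setting of Section 2.3, the vectors for $t_0$ and the separating landmarks form a basis of $\mathcal S$, and the vector for $t_0$ is constant. So $\Xi$ is positive definite. In the settings of Theorem 3, we instead choose $p$ landmarks whose residual vectors are linearly independent, and define $e_m$ and $\Xi$ as in (4).

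### 5.3 The Bayes property of an optimal design

Return to the setting of Section 2.3. At analysis $k$, put $x(u)=y/(1+y)$ with $y=e^{\delta u-\delta^2I_k/2}$. Write $x_\delta=x$ and $x_0=1-x$, and define
$$\bar V_k(u,\mathsf a)=\sum_j\nu_jx_{\theta_j}(u)\,E_{\theta_j}(L_j^{k,\mathsf a}\mid U_k=u).$$
Let $\mathsf a_k^*$ be the action of the design at $u$, and let
$$\operatorname{gap}_k(u)=\min_{\mathsf a\ne\mathsf a_k^*}\bar V_k(u,\mathsf a)-\bar V_k(u,\mathsf a_k^*).$$
The next lemma is a quantitative form of the usual backward induction.

**Lemma 5.** *For a stationary design, $\nu_2>0$ and*
$$\operatorname{gap}_k(u)\ge C^{-1}x(1-x)\prod_{m:k(m)=k}|x-x(c_m)|.\tag{10}$$
*In particular, the design is the unique minimizer of $\sum_j\nu_jr_j$ among designs, and so it is optimal.*

**Proof.** Acceptance has value $(\nu_1+\nu_2u_k)x$, and rejection has value $\nu_0(1-x)+\nu_2u_kx$. By (8), the two actions adjacent to a boundary have equal value there. This proves (10) for $k=K$.

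Assume (10) at all later analyses. The value $H(x)$ of continuing is then the minimum, over rules based on future increments, of affine functions of $x$ with bounded coefficients. So $H$ is continuous and concave on $[0,1]$, with $H(0)=0$ and $H(1)=\nu_2u_{k+1}$. The design supplies a supporting line at $x(u)$ with intercept $\nu_0P_0(\text{later rejection}\mid U_k=u)$. This intercept is strictly increasing in $u$, so $H$ is strictly concave.

Let $F_-$ be $H$ minus the value of acceptance, and let $F_+$ be $H$ minus the value of rejection. Then $F_-$ vanishes at $0$ and at $x_-=x(c_k^-)$. It is therefore positive between these points and negative beyond $x_-$, with $|F_-|\ge C^{-1}x|x-x_-|$.

Similarly, $F_+$ vanishes at $x_+=x(c_k^+)$, and $F_+(1)\ge0$. It is negative before $x_+$ and positive on $(x_+,1)$, with $|F_+|\ge C^{-1}(1-x)|x-x_+|$. These facts give (10).

If $\nu_2=0$, postponing acceptance costs nothing. Then $F_-\le0$ everywhere, a contradiction. ∎

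The same induction shows that optimal designs exist. Take $\nu_2=1$ and $\nu_0=\nu_1$ large. At each interim analysis, both $F_-(1/2)$ and $F_+(1/2)$ are then negative, while $F_+(1)>0$ and $\liminf_{x\downarrow0}F_-(x)/x\ge u_{k+1}-u_k>0$. The Bayes rule is therefore a design.

For small $s>0$, (10) shows that $\operatorname{gap}_k(u)\le s$ forces either $|u-c_m|\le Cs$ for a boundary at analysis $k$, or $x(1-x)\le Cs$. The second event has probability $O(s^2)$, because $1/\{x(1-x)\}=2+y+1/y$ has a finite second moment. Each pair $(U_k,U_l)$ with $k\ne l$ has a bounded density. Hence, for $\theta\in\{0,\delta\}$, $k\ne l$ and all $s>0$,
$$P_\theta\{\operatorname{gap}_k(U_k)\le s\}\le Cs,\qquad P_\theta\{\operatorname{gap}_k(U_k)\le s,\ \operatorname{gap}_l(U_l)\le s\}\le Cs^2.\tag{11}$$

### 5.4 Construction of the better test

Write $\sigma(w)=(\kappa^2+\|w\|^2)^{1/2}$, with $\kappa\ge1$.

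**Lemma 6.** *Suppose that $f$ is twice continuously differentiable, with $|\nabla^if|\le C\sigma^{-1-i}$ for $i=0,1,2$. Under (2), the rule with boundaries $c_m+f_m(W_{k(m)})$ has risks*
$$R_j(\eta)=r_j+\sum_mA_{jm}f_m(\eta)+\sum_mM_{jm}^T\nabla f_m(\eta)+\tfrac12f(\eta)^T(\nabla^2r_j)f(\eta)+O\{\sigma(\eta)^{-3}\},$$
*uniformly in $\eta$ and in all large $\kappa$.*

**Proof.** For large $\kappa$ the boundaries remain ordered. The loss is then a fixed linear combination of products of the indicators $1\{U_{k(m)}\le c_m+f_m(W_{k(m)})\}$, with at most one factor from each analysis.

Put $\zeta_k=W_k-\eta$, $x_m=f_m(\eta)$ and $z_m=\nabla f_m(\eta)$. The law of $(U,\zeta)$ does not depend on $\eta$. Since $\sigma(\eta)\le\sigma(w)(1+\|w-\eta\|)$, Taylor's theorem gives
$$|f_m(W_k)-x_m-z_m^T\zeta_k|\le C\sigma(\eta)^{-3}(1+|\zeta_k|)^5,\qquad k=k(m).$$

If $X$ is a standard normal vector and $l$ is affine with slope bounded away from zero, then $P\{|l(X)|\le s(1+|X|)^5\}\le Cs$. To see this, bound the density and the volume of the slab on each shell $N\le|X|<N+1$, and sum over $N$. This bound applies to $U_k-z_m^T\zeta_k-c_m-x_m$, whose variance is at least $I_k$. Replacing each indicator by
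$$1\{U_k-z_m^T\zeta_k\le c_m+x_m\}$$
therefore changes the risk by $O\{\sigma(\eta)^{-3}\}$.

The resulting expectation $\Phi_j(x,z)$ is a linear combination of normal distribution functions whose covariances are nonsingular near $z=0$. It is smooth there, and $\Phi_j(x,0)=r_j(c+x)$.

To first order, $z_m$ lowers the mean of its coordinate by $\theta_jz_m^T(\mathbf g_K-\mathbf g_k)$. It lowers the covariance with each later $U_l$ by $z_m^T(\mathbf g_l-\mathbf g_k)$, and changes no other covariance. The derivative of a normal distribution function in an off-diagonal covariance equals its mixed derivative in the two corresponding arguments (Plackett, 1954). By (9), $\nabla_{z_m}\Phi_j(0,0)=M_{jm}$.

Expanding $\Phi_j$ gives the stated terms, with remainder $O(|x|^3+|x||z|+|z|^2)=O(\sigma^{-3})$. ∎

**Proofs of Theorems 1(b), 2(a) and 3.** We may assume that the design is stationary. By Lemma 4, $p\ge3$. On $\mathbb R^p$, define
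$$v(w)=(p-2)w/\sigma(w)^2,\qquad f^0_m=e_m^T\Xi^{-1}v,$$
$$Q_j=\sum_mM_{jm}^T\nabla f^0_m+\tfrac12(f^0)^T(\nabla^2r_j)f^0 .$$
The normal equations of the regression give
$$\sum_mA_{jm}e_m=0,\qquad\sum_m\omega_m(\mathbf g_K-\mathbf g_{k(m)})e_m^T=-\Xi .$$
Thus $Af^0=0$. By Lemma 3, $\nu^TQ=-\Gamma$, where
$$\Gamma=\operatorname{div}v-\tfrac12\|v\|^2=\frac{(p-2)^2}{2\sigma^2}+\frac{(p^2-4)\kappa^2}{2\sigma^4}.\tag{12}$$

Choose $j^*$ with $\nu_{j^*}>0$, and scale $\nu$ so that $\nu_{j^*}=1$. In the setting of Section 2.3, take $j^*=2$. Define the target changes in risk by
$$Q^*_j=-\sigma^{-5/2}\quad(j\ne j^*),\qquad Q^*_{j^*}=-\Gamma+\sigma^{-5/2}\sum_{j\ne j^*}\nu_j .$$
Then $\nu^T(Q^*-Q)=0$, so $Q^*-Q$ lies in the range of $A$ by Lemma 4. With $A^+$ the Moore–Penrose inverse, set
$$f^1=A^+(Q^*-Q),\qquad f=f^0+f^1 .$$
We have $|\nabla^if^0|\le C\sigma^{-1-i}$ and $|\nabla^if^1|\le C\sigma^{-2-i}$, with $C$ independent of $\kappa$. Lemma 6 gives
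$$R_j(\eta)-r_j=Q^*_j(\eta)+O\{\sigma(\eta)^{-3}\}.$$
Since $\sigma\ge\kappa$, this is negative for every $j$ and $\eta$ once $\kappa$ is large. With (12) and $p=q$, it also gives the limit in Theorem 2(a).

These are the limiting risks of the corresponding test in the survival model. Indeed, $U_k$ has a density and is independent of $W_k$, so ties with the boundaries have probability zero and Lemma 1 applies.

It remains to treat $\theta<0$ in Theorem 2(a). Fix $\eta$, and let $d(\theta)$ be the rejection probability of the new rule minus that of the design. The two rules differ with probability $O(1/\kappa)$, uniformly in $(\theta,\eta)$. By (2), the score for $\theta$ is $U_K-\theta I_K$, so the Cauchy–Schwarz inequality gives $|d'(\theta)|\le C\kappa^{-1/2}$. Hence
$$d(\theta)\le d(0)+C\kappa^{-1/2}\min(|\theta|,1).$$
The power function of the design has derivative $-\sum_mI_{k(m)}A_{0m}>0$ at zero and is increasing. It is therefore at most $r_0-C^{-1}\min(|\theta|,1)$ for $\theta\le0$. Since $d(0)<0$, the claim follows for large $\kappa$. ∎

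### 5.5 The lower bound

Let $c$ be optimal. Take any rule in the experiment of Lemma 2, with actions $\mathsf a_k$ and risks $R_j(\eta)$. Measure its deviation from the design by
$$\operatorname{dev}(\eta)=\sum_{\theta\in\{0,\delta\}}\sum_kP_{\theta,\eta}(\tau\ge k,\ \mathsf a_k\ne\mathsf a_k^*).$$
Each coordinate of $(\mathbf g_K-\mathbf g_{k(m)}+e_m)_m$ lies in $\mathcal R$. By Lemma 3, there are therefore vectors $\psi_j\in\mathbb R^q$ with
$$\sum_j(\psi_jA_{jm}-\nu_jM_{jm})=\omega_me_m\quad\text{for all }m.\tag{13}$$

Let $\ell$ be a smooth function on $\mathbb R^q$ with bounded first and second derivatives and $\int e^\ell<\infty$. Put $\pi(\eta)=e^{\ell(\varepsilon\eta)}$ and $z=\nabla\log\pi$, so that $z=O(\varepsilon)$. Define the weighted gain
$$\mathcal D_\varepsilon=\sum_j\int\{\nu_j+\psi_j^Tz(\eta)\}\{r_j-R_j(\eta)\}\,\pi(\eta)\,d\eta .$$
The weights are positive for small $\varepsilon$. When $q=0$, integrals mean evaluation at the single point.

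**Lemma 7.** *For all small $\varepsilon$,*
$$\mathcal D_\varepsilon\le\int\big(C\varepsilon\operatorname{dev}-C^{-1}\operatorname{dev}^2\big)\,\pi,\tag{14}$$
$$\mathcal D_\varepsilon\le\tfrac12\varepsilon^{2-q}\int(\nabla\ell^T\,\Xi\,\nabla\ell)\,e^\ell+C\varepsilon^{3-q}.\tag{15}$$

**Proof.** Let $\mathbb Q$ be the finite measure under which $\theta$ has counting measure on $\{0,\delta\}$, $\eta$ has density $\pi$, and the data have law $P_{\theta,\eta}$. Let $V_k(\mathsf a)$ be the conditional expectation, under $\mathbb Q$ and given $\mathcal G_k$, of
$$\sum_j\{\nu_j+\psi_j^Tz(\eta)\}\,1\{\theta=\theta_j\}\,L_j^{k,\mathsf a}.$$
Consider the hybrid rules that follow the given rule through analysis $k$ and the design afterwards. Telescoping over $k$ gives
$$\mathcal D_\varepsilon=\int\sum_{k\le\tau}\{V_k(\mathsf a_k^*)-V_k(\mathsf a_k)\}\,d\mathbb Q .\tag{16}$$

*Posterior expansion.* Suppose that $U_k=u$ and $W_k=w$, and put $\zeta=W_k-\eta$. By Lemma 2 and (2), the posterior density of $(\theta,\zeta)$ is proportional to $x_\theta(u)\varphi_{k,\theta}(\zeta)\pi(w-\zeta)$. Here $\varphi_{k,\theta}$ is the normal density of $\zeta$ under $P_{\theta,\eta}$. The joint law of $(U,\zeta)$ under $P_{\theta,\eta}$ does not depend on $\eta$. Also,
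$$\frac{\pi(w-\zeta)}{\pi(w)}=1-z(w)^T\zeta+O(\varepsilon^2e^{C|\zeta|}),\qquad z(w-\zeta)=z(w)+O(\varepsilon^2|\zeta|).$$
It follows that, uniformly in $(u,w)$,
$$V_k(\mathsf a)=\{1+O(\varepsilon)\}\big\{\bar V_k(u,\mathsf a)+z(w)^T\tilde V_k(u,\mathsf a)+O(\varepsilon^2)\big\}.\tag{17}$$
The first factor is the normalizing constant and does not depend on $\mathsf a$. The function
$$\tilde V_k(u,\mathsf a)=\sum_jx_{\theta_j}(u)\,E_{\theta_j}\{(\psi_j-\nu_j\zeta)L_j^{k,\mathsf a}\mid U_k=u\}$$
is bounded and smooth in $u$. In particular, for some constant $C_1$,
$$V_k(\mathsf a_k^*)-V_k(\mathsf a)\le C_1\varepsilon-\operatorname{gap}_k(U_k)\qquad(\mathsf a\ne\mathsf a_k^*).\tag{18}$$

*Proof of (14).* For any event $B$ and any $s>0$, (11) gives
$$E_{\theta,\eta}\{\operatorname{gap}_k(U_k)1_B\}\ge s\{P_{\theta,\eta}(B)-Cs\}.$$
Optimizing over $s$ gives the lower bound $P_{\theta,\eta}(B)^2/(4C)$. Take $B=\{\tau\ge k,\mathsf a_k\ne\mathsf a_k^*\}$, and use (16) and (18).

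*Proof of (15).* Put $J_k=V_k(\mathsf a_k^*)-\min_{\mathsf a}V_k(\mathsf a)$. By (18),
$$0\le J_k\le C_1\varepsilon\,1\{\operatorname{gap}_k(U_k)\le C_1\varepsilon\}.$$
Let $\tau^*$ be the stopping stage of the design. Let $F$ be the event that $\operatorname{gap}_k(U_k)\le KC_1\varepsilon$ for at least two values of $k$. We claim that the integrand in (16) is at most
$$\sum_{k\le\tau^*}J_k+KC_1\varepsilon1_F.\tag{19}$$
This is clear if $\tau\le\tau^*$. Suppose that $\tau>\tau^*=l$, so that $\mathsf a_l\ne\mathsf a_l^*$. If $\operatorname{gap}_l(U_l)>KC_1\varepsilon$, the terms with $k\ge l$ have a negative sum by (18). Otherwise, $J_k$ vanishes outside $F$ for all $k>l$. This proves the claim. By (11), the last term in (19) has integral $O(\varepsilon^{3-q})$.

Write $\bar p_k=p_{k,0}+p_{k,\delta}$. Under each $P_{\theta,\eta}$, $W_k$ is independent of $U_1,\dots,U_k$. So on $\{\tau^*\ge k\}$, the $\mathbb Q$-density of $(U_k,W_k)$ is $\bar p_k(u)\pi(w)\{1+O(\varepsilon)\}$.

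The region $x(1-x)\le C\varepsilon$ contributes $O(\varepsilon^{3-q})$ to the integral of $J_k$. Elsewhere, $J_k$ vanishes unless $|u-c_m|\le C\varepsilon$ for a boundary $m$ at analysis $k$. There, by (10), only the two actions adjacent to $c_m$ can minimize $V_k$.

Consider the difference, lower action minus upper action. For $\bar V_k$, it vanishes at $c_m$ and has derivative $\omega_m/\bar p_k(c_m)$, by (8) and Lemma 3. For $\tilde V_k$, its value at $c_m$ is $\omega_me_m/\bar p_k(c_m)$, by (13). By (17), the difference for $V_k$ is
$$\frac{\omega_m}{\bar p_k(c_m)}\{u-c_m+z(w)^Te_m\}+O(\varepsilon^2).$$
The integral of $J_k\bar p_k(u)$ over this neighborhood of $c_m$ is therefore $\tfrac12\omega_m\{z(w)^Te_m\}^2+O(\varepsilon^3)$. Summing over $m$ gives $\tfrac12z^T\Xi z+O(\varepsilon^3)$. Integrating against $\pi$ proves (15). ∎

**Proof of Theorem 1(a).** Take a limit, as in Lemma 2, of a test that is at least as good as $c$. Choose $\ell(\eta)=1-(1+|\eta|^2)^{1/2}$, so that $\pi\uparrow1$ as $\varepsilon\downarrow0$. Since $\mathcal D_\varepsilon\ge0$, (14) gives
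$$\int\operatorname{dev}^2\pi\le C\varepsilon\int\operatorname{dev}\,\pi\le C\varepsilon^{1-q/2}\Big(\int\operatorname{dev}^2\pi\Big)^{1/2}.$$
For $q\le2$, this shows that $\operatorname{dev}\in L^2$. Split the middle integral at $|\eta|=N$. The inner part is $O(\varepsilon)$, and the Cauchy–Schwarz inequality bounds the outer part. Letting $\varepsilon\downarrow0$ gives
$$\int\operatorname{dev}^2\le C\Big(\int_{|\eta|>N}\operatorname{dev}^2\Big)^{1/2}.$$
Letting $N\to\infty$ shows that $\operatorname{dev}=0$ almost everywhere.

The laws $P_{\theta,\eta}$ are mutually absolutely continuous, so the limit rule equals the design almost surely. This holds for every subsequential limit. Hence the test agrees with the design with $P_{n,0}$-probability tending to one. Contiguity extends this to every $P_{n,h}$. ∎

**Proof of Theorem 2(b).** Suppose that, for some $a>0$, we have $r_2-R_2(h)\ge a/\|\eta(h)\|^2$ whenever $\theta(h)=\delta$ and $\|\eta(h)\|$ is large. A limit rule from Lemma 2 inherits this inequality and the two error bounds.

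The error terms in $\mathcal D_\varepsilon$ are nonnegative. A bounded set of $\eta$ contributes $O(1)$ to the duration term, which is $o(\varepsilon^{2-q})$. Multiplying (15) by $\varepsilon^{q-2}$ and letting $\varepsilon\downarrow0$ gives
$$a\int\frac{e^\ell}{\|\eta\|^2}\le\frac12\int(\nabla\ell^T\,\Xi\,\nabla\ell)\,e^\ell .$$

We now use near-extremal functions for Hardy's inequality. Put $\sigma_1=(1+\|\eta\|^2)^{1/2}$ and $\ell=-(q-2)\log\sigma_1-s\sigma_1$, with $s>0$. Then $\nabla\ell^T\Xi\nabla\ell\le\{(q-2)/\sigma_1+s\}^2$, so
$$\{2a-(q-2)^2\}\int\sigma_1^{-q}e^{-s\sigma_1}\le\int\big\{2(q-2)s\,\sigma_1^{1-q}+s^2\sigma_1^{2-q}\big\}e^{-s\sigma_1}.$$
As $s\downarrow0$, the integral on the left diverges and the right side stays bounded. Hence $a\le(q-2)^2/2$. ∎

### 5.6 Estimated constants

**Proof of Proposition 1.** The limit law in Lemma 1 and the construction depend on the reference law only through the finite vector $\vartheta=\{b(t_l),\gamma_k(t_l)\}_{k,l}$. Consider values of $\vartheta$ with positive entries and increasing information levels. Let $\mathcal O$ consist of those at which the matrix $\{g_k(t_l)\}$ has rank $q+1$ and an optimal design with the given error rates exists.

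This design is unique. If there were two, Lemma 5 would show that each has a strictly smaller $r_2$ than the other. The design and $(\nu_0,\nu_1)$ solve $\nu^TA=0$ together with the two error constraints. By Lemma 3, the Jacobian of this system is
$$\begin{pmatrix}\operatorname{diag}(\omega)&A_*^T\\A_*&0\end{pmatrix},$$
where $A_*$ consists of the two error rows of $A$. These rows are linearly independent by Lemmas 4 and 5, so the Jacobian is nonsingular.

By the implicit function theorem and Lemma 5, $\mathcal O$ is open and the design is continuous on it. The coefficients of $f$ are also continuous, since $A$ has constant rank. The constants in Section 5.4 are locally bounded, so a sufficiently large $\kappa$ can be chosen as a continuous function on $\mathcal O$.

The vector $\vartheta$ is consistently estimable at the first analysis. Use the usual plug-in estimators of $b$ and $\gamma_1$, together with
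$$\gamma_k(t)=\int_0^t\frac{G(u_1-x)}{G(u_k-x)}\,d\gamma_1(x).$$
Run test (5) with $\hat\vartheta$ in place of $\vartheta$ if $\hat\vartheta\in\mathcal O$ and, at the first analysis, $\sup_{t\le t_0}|\hat\Lambda_{01}(t)-\hat\Lambda_{00}(t)|\le n^{-1/4}$. Otherwise run the prescribed test.

Under $P_{n,h}$ at a reference law with $\vartheta\in\mathcal O$, both conditions hold with probability tending to one. Slutsky's theorem then gives the risks of Section 5.4. If the baseline hazards differ on $[0,t_0]$, the second condition fails with probability tending to one. ∎
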